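# The second moment of voxel structures in cryo-EM and a sharp sparsity threshold for typical Haar supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cryo-electron microscopy (cryo-EM) with uniformly distributed orientations, the second moment of the images leaves one orthogonal matrix undetermined in each spherical harmonic degree. Bendory and Edidin showed that sparsity in a generic basis removes this ambiguity, and asked what happens in specific bases such as wavelets. We answer this question for the Haar basis. Our structures are constant on the $N$ voxels of a cubic grid centered at the origin.

First, we show that two such structures have the same second moment if and only if they differ by an element of an explicit group of dimension 14. This requires neither sparsity nor genericity. It follows from a general theorem: for compactly supported tensor-product splines of fixed degree and maximal smoothness, moments of any order over the orthogonal group are equivalent to moments over the symmetry group of the cube.

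Second, we determine how much sparsity removes the remaining ambiguity as $N\to\infty$. For $K\le N-15$, on all but a vanishing fraction of supports, a generic $K$-sparse Haar expansion is determined up to sign and cube symmetries. For $K\ge N-14$, uniqueness fails for most signals, on every support and in every orthonormal basis of the voxel space. For fixed large $N$ and sufficiently fine pixels, the high-noise sample complexity of typical signals changes from $\omega(\sigma^4)$ to $\omega(\sigma^6)$ at this threshold.

## 1. Introduction

We study the recovery of a compactly supported function $f:\mathbb R^3\to\mathbb R$ from $n$ independent images
$$y_i=T(g_i\cdot f)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$
Here $g_i$ is uniform on $SO(3)$, $(g\cdot f)(x)=f(g^{-1}x)$, the operator $T$ integrates along the third coordinate, and $\varepsilon_i$ is white Gaussian noise of known variance $\sigma^2$. By an observation of Kam [13], the second moment of the images is equivalent to
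$$m_f^2(x,y)=\int_{O(3)}f(gx)f(gy)\,dg. \tag{1.2}$$

**Sample complexity and previous work.** As $\sigma\to\infty$, recovery requires $n=\omega(\sigma^{2k})$ images, where $k$ is the lowest moment order that identifies the signal [3]. For generic band-limited structures the second moment is insufficient, while three moments suffice under a condition on the radial shells [2].

Bendory and Edidin [5] considered structures with bandlimit $L$ on $R\ge2L+1$ shells. In that model the ambiguity group of the second moment is $\prod_{\ell\le L}O(2\ell+1)$, of dimension about $2L^3/3$. They proved that a generic structure is nevertheless determined if at most about one third of its coefficients in a generic basis are non-zero. Bendory, Dym, Edidin and Suresh [4] improved the fraction to about two thirds. Both results require a number of zeros of order $L^3$, and neither applies to a prescribed basis. The evidence for sparsity in [5, Figure 3] comes from Haar expansions of molecular maps, and the case of specific bases is posed as an open problem in [5, Section 6].

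Uniqueness theorems are also known for sums of point masses, under conditions such as distinct radii or the absence of collisions [6, 7, 10]. Algorithms that combine the second moment with wavelet sparsity or with constraints on a spatial grid appear in [7, 11].

**Main contributions.** Divide $[-1,1]^3$ into $N=q^3$ equal cubes, called voxels. Let $V$ be the space of functions that are constant on each voxel and vanish outside $[-1,1]^3$. When $q$ is a power of two, $V$ is spanned by the first $N$ Haar functions.

Let $\Gamma$ be the group of the 48 symmetries of the cube. Its group algebra acts on functions by $uf=\sum_\gamma u_\gamma\,\gamma\cdot f$. Write $u^*=\sum_\gamma u_\gamma\gamma^{-1}$ and
$$U=\{u\in\mathbb R[\Gamma]:u^*u=1\}\cong O(1)^4\times O(2)^2\times O(3)^4. \tag{1.3}$$
This group has dimension 14.

**Theorem 1.1 (Informal).**

1. *Any $f,f'\in V$ have the same second moment if and only if $f'=uf$ for some $u\in U$.*
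2. *Let $N$ be large and $K\le N-15$. For most supports of size $K$ in the Haar basis, a generic signal is determined among $K$-sparse signals by its second moment, up to sign and $\Gamma$.*
3. *Let $N$ be large and $K\ge N-14$. For every orthonormal basis of $V$ and every support of size $K$, most signals are not so determined.*

Thus, in the Haar basis, the number of zeros needed does not grow with the resolution. Fifteen typically suffice, and no orthonormal basis of $V$ does better. The restriction to most supports is necessary even for $K=2$ (Example 3.4).

Our model differs from that of [4, 5] in that $V$ is not rotation invariant, and $N$ counts voxels. One can embed $V$ in a larger band-limited representation, but the results of [4] then concern generic linear images of $V$. By part 1, their conclusion is false for $V$ itself.

We also show that polynomially many exact moment values determine the $U$-orbit of any $f\in V$, by linear algebra. We do not bound the conditioning of this computation, and the constants in our sample complexity bounds depend on $N$.

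**Organization of the paper.** Section 2 identifies the ambiguity group. Section 3 proves the sparsity threshold. Section 4 derives the sample complexity on both sides of it, and Section 5 lists open questions. The appendix contains the required facts on iterated integrals.

## 2. The second moment and the symmetries of the grid

### 2.1. The group of ambiguities

Fix an integer $\nu\ge0$. A *spline* of degree $\nu$ is a compactly supported piecewise polynomial on $\mathbb R$ of degree at most $\nu$, with finitely many knots, that is of class $C^{\nu-1}$. For $\nu=0$ this means a step function. Functions that agree almost everywhere are identified.

For $p\ne0$, set $\chi_p(t)=(1-t/p)^\nu$ for $t$ between $0$ and $p$, and $\chi_p(t)=0$ elsewhere. These functions are linearly independent, and $\chi_p(-t)=\chi_{-p}(t)$. Every spline is a combination of them, as one sees by repeatedly removing the outermost knot on either side of the origin.

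Let $W$ be the span of the products $\chi_{p_1}(x_1)\cdots\chi_{p_d}(x_d)$ on $\mathbb R^d$. It contains all tensor-product splines of degree $\nu$, with arbitrary knots. In particular, $V\subset W$ when $d=3$ and $\nu=0$. Let $\Gamma_d\subset O(d)$ be the group of signed permutation matrices, so that $\Gamma=\Gamma_3$.

**Theorem 2.1.** *Let $d,k\ge1$, and regard $F\in W^{\otimes k}$ as a function on $(\mathbb R^d)^k$. The average of $F$ under the diagonal action of $O(d)$ is zero if and only if its average under $\Gamma_d$ is zero. In particular, two elements of $W$ have the same $k$-th moment over $O(d)$ if and only if they have the same $k$-th moment over $\Gamma_d$.*

**Corollary 2.2.** *Let $d=3$ and $f,f'\in W$. Then $m_f^2=m_{f'}^2$ if and only if $f'=uf$ for some $u\in U$.*

*Proof.* The group $\Gamma\cong S_4\times\mathbb Z_2$ has ten irreducible complex representations $\rho$, all defined over $\mathbb R$. Their dimensions $d_\rho$ are $1,1,2,3,3$, each taken twice. Realizing them by orthogonal matrices gives $\mathbb R[\Gamma]\cong\bigoplus_\rho\mathbb R^{d_\rho\times d_\rho}$, with $*$ corresponding to transposition. This proves (1.3).

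Decompose a finite-dimensional $\Gamma$-invariant space containing $f$ and $f'$ into irreducibles. Then $f$ becomes a tuple of $d_\rho\times R_\rho$ matrices $A_\rho$, where $R_\rho$ is the multiplicity of $\rho$. By Schur orthogonality, as in [5, Theorem 2.3], the second moment over $\Gamma$ is equivalent to the Gram matrices $A_\rho^TA_\rho$. These determine each $A_\rho$ exactly up to left multiplication by $O(d_\rho)$. Now apply Theorem 2.1 to $f\otimes f-f'\otimes f'$. ∎

### 2.2. Strategy and remarks on the proof

We test $F$ against Gaussians, which are both $O(d)$-invariant and products over the $d$ coordinates. A tensor with zero average then yields a polynomial relation among Gaussian integrals over boxes in $\mathbb R^k$. We rule out such relations by writing these integrals as iterated integrals, in which the innermost factor identifies a vertex of the box.

The expansion over flags below is a form of Schläfli's dissection into orthoschemes; see [14] for such dissections in the computation of Gaussian measures. The algebra of iterated integrals is also classical [8, 9].

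### 2.3. Proof of Theorem 2.1

Put $e_\lambda(s)=e^{-\lambda s^2}$. Let $\mathbb F$ be the field of meromorphic functions generated over $\mathbb R$ by $s$ and all $e_\lambda$, $\lambda\in\mathbb R$. A *word* is a finite sequence of positive real numbers. Define entire functions $I_w$ by
$$I_\emptyset=1,\qquad I_{\lambda w}(s)=\int_0^se_\lambda(t)I_w(t)\,dt.$$
The following standard lemma is proved in the appendix.

**Lemma 2.3.** *The functions $I_w$ are linearly independent over $\mathbb F$. Their $\mathbb F$-span $\mathcal I$ is an algebra graded by word length. For $\mu>0$, let $D_\mu$ be the $\mathbb F$-linear map that sends $I_{w\mu}$ to $I_w$ and kills all words not ending in $\mu$. Then $D_\mu$ is a derivation of $\mathcal I$.*

Let $\Phi$ be a compact convex polytope of dimension $r$ in a Euclidean space, and let $o_\Phi$ be the point of its affine hull nearest the origin. For a polynomial $\pi$ with coefficients in $\mathbb R[s,s^{-1}]$, set
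$$G(\Phi,\pi)=s^r\int_\Phi\pi(z)\,e^{-s^2|z-o_\Phi|^2}\,d\mathrm{vol}_r(z).$$
If $\Psi$ is a facet of $\Phi$ with outward unit normal $\mathbf n$, its *height* is $h=\langle z,\mathbf n\rangle$ for $z\in\Psi$. Since $o_\Psi=o_\Phi+h\mathbf n$, we have $|z-o_\Phi|^2=h^2+|z-o_\Psi|^2$ on $\Psi$.

A *flag* is a chain of faces $\Phi_0\subset\dots\subset\Phi_r=\Phi$ with $\dim\Phi_i=i$. We write $h_i$ for the height of $\Phi_{i-1}$ in $\Phi_i$.

**Lemma 2.4.** *Summing over flags whose heights are all non-zero,*
$$G(\Phi,1)=\sum h_r\cdots h_1\,I_{(h_r^2,\dots,h_1^2)}. \tag{2.1}$$
*Moreover, there is $\bar\pi\in\mathbb R[s,s^{-1}]$ such that $G(\Phi,\pi)-\bar\pi\,G(\Phi,1)$ is an $\mathbb F$-combination of $I_w$ of length less than $r$. If $\pi$ has real coefficients, then $\bar\pi\to\pi(o_\Phi)$ as $s\to\infty$.*

*Proof.* Use orthonormal coordinates $t$ centered at $o_\Phi$. The divergence theorem gives
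$$\frac d{ds}G(\Phi,1)=s^{r-1}\int_\Phi\operatorname{div}\big(t\,e^{-s^2|t|^2}\big)=\sum_\Psi h\,e_{h^2}\,G(\Psi,1),$$
where the sum is over facets. Also $G(\Phi,1)=1$ for $r=0$, and $G(\Phi,1)$ vanishes at $s=0$ for $r>0$. Induction proves (2.1).

For a polynomial $\eta$,
$$t_i\eta\,e^{-s^2|t|^2}=\frac1{2s^2}\Big((\partial_i\eta)\,e^{-s^2|t|^2}-\partial_i\big(\eta\,e^{-s^2|t|^2}\big)\Big).$$
Applying this repeatedly reduces $\pi$, up to divergences, to a quantity $\bar\pi$ independent of $t$. For real coefficients, $\bar\pi=\pi(o_\Phi)+O(s^{-2})$. The divergences contribute terms $e_{h^2}G(\Psi,\pi_\Psi)$ over the facets, and these have length less than $r$ by induction. ∎

For $v\in(\mathbb R\setminus\{0\})^k$, let $\psi_v(z)=\prod_j\chi_{v_j}(z_j)$. Its support is the axis-parallel box $B(v)$ with opposite vertices $0$ and $v$. Given a positive definite $k\times k$ matrix $Q$, put
$$G_v(s)=s^k\sqrt{\det Q}\int_{\mathbb R^k}\psi_v(z)\,e^{-s^2z^TQz}\,dz.$$

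**Proposition 2.5.** *Let $v^1,\dots,v^m\in(\mathbb R\setminus\{0\})^k$ satisfy $v^i\ne\pm v^l$ for $i\ne l$. There is a positive definite $Q$ for which $G_{v^1},\dots,G_{v^m}$ are algebraically independent over $\mathbb R$.*

*Proof.* Give $\mathbb R^k$ the inner product defined by $Q$, and let $P_i=G(B(v^i),1)$. Consider a flag that starts at a vertex $z$ and an edge in the $j$-th coordinate direction. Its word in (2.1) ends in the letter
$$\mu(z,j)=(Qz)_j^2/Q_{jj}.$$
We choose $Q$ so that, for every $i$:

(a) every flag of $B(v^i)$ starting at the vertex $v^i$ has only positive heights;

(b) if $z$ is a vertex of any of the boxes and $\mu(z,j)=\mu(v^i,1)$, then $j=1$ and $z=\pm v^i$.

At the identity matrix, the heights in (a) are the numbers $|v^i_j|$. So (a) holds in a neighborhood of the identity.

For (b), view $\mu(z,j)$ as a rational function of $Q$. If $j\ne1$, it does not involve $Q_{11}$, whereas $\mu(v^i,1)$ does. If $j=1$, the two functions coincide only when $z=\pm v^i$. Thus (b) holds outside a proper algebraic set, and a suitable $Q$ exists.

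Let $D_i=D_{\mu(v^i,1)}$. The only vertex of $B(v^l)$ with no zero coordinate is $v^l$, so (b) gives $D_iP_l=0$ for $l\ne i$. By (a) and (b), $D_iP_i$ is a non-empty sum of functions $I_w$ with positive coefficients. Hence $D_iP_i\ne0$.

Suppose that $p(P_1,\dots,P_m)=0$, with $p$ a non-zero polynomial over $\mathbb F$ of least degree. Applying $D_i$ gives
$$(\partial_ip)(P_1,\dots,P_m)\,D_iP_i=0.$$
The algebra $\mathcal I$ consists of meromorphic functions and so has no zero divisors. Minimality forces $\partial_ip=0$ for all $i$, making $p$ a non-zero constant, which is impossible. Therefore the $P_i$ are algebraically independent over $\mathbb F$.

Finally, $P_i$ is homogeneous of length $k$. By Lemma 2.4, $G_{v^i}=c_iP_i+(\text{shorter words})$, where $c_i\in\mathbb F$ tends to $1$ as $s\to\infty$. Suppose that a non-zero polynomial with top-degree part $p_{\rm top}$ vanishes on the $G_{v^i}$. Taking the component of greatest length gives $p_{\rm top}(c_1P_1,\dots,c_mP_m)=0$, a contradiction. ∎

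*Proof of Theorem 2.1.* If the $\Gamma_d$-average vanishes, then so does the $O(d)$-average.

For the converse, write a point of $(\mathbb R^d)^k$ as a $d\times k$ matrix $X$ with rows $z^1,\dots,z^d$. There is a unique finite expansion
$$F(X)=\sum c(v^1,\dots,v^d)\,\psi_{v^1}(z^1)\cdots\psi_{v^d}(z^d).$$
The group $\Gamma_d$ permutes these products, by reordering the $v^i$ and changing their signs. Introduce commuting variables $Y_v=Y_{-v}$, and put
$$p_F=\sum c(v^1,\dots,v^d)\,Y_{v^1}\cdots Y_{v^d}.$$
The $\Gamma_d$-average of $F$ vanishes exactly when the coefficients sum to zero on each orbit, that is, when $p_F=0$. By Fubini's theorem,
$$s^{kd}(\det Q)^{d/2}\int F(X)\,e^{-s^2\operatorname{tr}(XQX^T)}\,dX=p_F\big((G_v(s))_v\big). \tag{2.2}$$
The exponential is invariant under $X\mapsto gX$ for $g\in O(d)$. If the $O(d)$-average of $F$ vanishes, then (2.2) vanishes for all $Q$ and $s$. Proposition 2.5 gives $p_F=0$. ∎

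### 2.4. Recovery from finitely many moment values

**Proposition 2.6.** *There is an absolute constant $C$ such that the numbers*
$$\iint m_f^2(x,y)\,|x|^{2a}|y|^{2b}\langle x,y\rangle^c\,dx\,dy,\qquad a+b+c\le CN^4, \tag{2.3}$$
*determine the $U$-orbit of every $f\in V$. From their exact values, a representative can be computed with a number of arithmetic operations and square roots polynomial in $N$.*

*Proof.* Let $F\in V\otimes V$ be non-zero and $\Gamma$-invariant. Choose $Q$ so that the function $J(s)$ in (2.2) is non-zero. We bound its order of vanishing at $0$ by a standard multiplicity argument for linear differential systems.

The function $F$ is a combination of indicators of $N^2$ cubes in $\mathbb R^6$. By (2.1), $J$ is a real combination of at most $2^6\,6!\,N^2$ functions $I_w$ of length six. For each such word $w=\lambda_1\cdots\lambda_6$, put
$$y_{w,i}=e_{\lambda_1+\dots+\lambda_i}\,I_{\lambda_{i+1}\cdots\lambda_6}\quad(1\le i\le6),\qquad y_{w,7}=0.$$
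Then $I_w'=y_{w,1}$ and $y_{w,i}'=-2s(\lambda_1+\dots+\lambda_i)y_{w,i}+y_{w,i+1}$. So $J$ is the first entry of a vector $y$ of length $r=O(N^2)$ satisfying $y'=My$, where the entries of $M$ have degree at most one in $s$.

For row vectors, set $\nabla p=p'+pM$. Let $p_0=(1,0,\dots,0)$ and $p_{j+1}=\nabla p_j$. Then $J^{(j)}=p_jy$ and $\deg p_j\le j$. Take the largest $t\le r$ for which $p_0,\dots,p_{t-1}$ are independent over $\mathbb R(s)$, and let $P$ be the matrix with these rows. Its row space is stable under $\nabla$.

Choose a $t\times t$ submatrix $P_0$ whose determinant has the least order at $0$. This order is at most $t(t-1)/2$, by the degree bound. By Cramer's rule, $\tilde P=P_0^{-1}P$ is regular at $0$. It contains an identity submatrix, so the matrix $\tilde M$ defined by $\nabla\tilde P=\tilde M\tilde P$ is regular at $0$ as well.

The vector $z=\tilde Py$ is not identically zero and solves $z'=\tilde Mz$. Hence $z(0)\ne0$. From
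$$(\det P_0)\,z=\operatorname{adj}(P_0)\,(J,J',\dots,J^{(t-1)})^T$$
we obtain $\operatorname{ord}_0J\le t(t-1)/2+t-1\le r^2$.

The coefficient of $s^{6+2j}$ in $J$ is a combination of the integrals of $F$ against the polynomials in (2.3) with $a+b+c=j$. Thus, for a suitable $C$, these integrals define an injective linear map on the $\Gamma$-invariant tensors in $V\otimes V$. The entries of its matrix are integrals over cubes of polynomials in six variables of degree $O(N^4)$. Solving this linear system gives the $\Gamma$-average of $f\otimes f$. It remains to factor the ten Gram matrices in the proof of Corollary 2.2. ∎

**Remark 2.7 (Shells and bandlimit).** The numbers (2.3) involve only the harmonic degrees $\ell\le CN^4$ of the second moment. These components are encoded by Kam's functions $B_\ell[r_1,r_2]$ of [5, Section 4.2]. The latter are linear in $f\otimes f$ and analytic in the Fourier radii. Since $\dim(V\otimes V)=N^2$, at most $2N^2$ suitably chosen shells, taken from any prescribed interval, determine the $U$-orbit of every $f\in V$.

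### 2.5. Examples

**Example 2.8 (General piecewise polynomials).** Corollary 2.2 does not extend to all piecewise polynomials on boxes. Let $f$ be a trilinear hat function supported in the chamber $0<x_1<x_2<x_3$, and let $\mathcal L=x_1\partial_2-x_2\partial_1$. Differentiating the rotation invariance of (1.2) shows that $f+\mathcal Lf$ and $f-\mathcal Lf$ have the same second moment. Both are supported in the chamber, so an element of $U$ relating them would be $\pm1$. This is impossible, since $f$ and $\mathcal Lf$ are non-zero.

**Example 2.9 (A shifted grid).** Let $f$ be a voxel structure with vertices in $\Lambda=\mathbb Z^3+\frac17(1,2,3)$. The 48 sets $\gamma\Lambda$ are disjoint. Applying $\partial_1\partial_2\partial_3$ to the $\Gamma$-average of $f$ and restricting to $\Lambda$ therefore gives $\frac1{48}\partial_1\partial_2\partial_3f$, which determines $f$. By Theorem 2.1, the exact first moment already determines $f$. The ambiguities in $V$ are thus a consequence of centering the grid.

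## 3. Resolving the ambiguities for sparse signals

### 3.1. Sparsity conditions

Let $\mathcal V$ be an orthonormal basis of $V$. We write $f_b$ for the coefficient of $f$ at $b\in\mathcal V$, and $\mathbb L_S$ for the span of $S\subset\mathcal V$. A property is *generic* if it holds outside a semi-algebraic set of smaller dimension.

When $|S|=K$, we call $f\in\mathbb L_S$ *identifiable* if every $K$-sparse $f'\in V$ with $m_{f'}^2=m_f^2$ lies in $\pm\Gamma f$. Using $O(3)$ in place of $\Gamma$ would give the same notion. Indeed, a non-zero element of $V$ jumps across faces normal to each coordinate axis and to no other direction. An orthogonal transformation that carries it into $V$ therefore belongs to $\Gamma$.

The *voxel basis* consists of the normalized indicators of the voxels. For $q$ a power of two, the *Haar basis* consists of the normalized constant and seven functions on each dyadic subcube larger than a voxel. On a cube with center $c$, these are the normalizations of $\prod_{i\in E}\operatorname{sgn}(x_i-c_i)$, for $\emptyset\ne E\subset\{1,2,3\}$.

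**Theorem 3.1.** *Let $\mathcal V$ be the Haar basis or the voxel basis, and let $1\le K\le N-15$. For all but a fraction $O(N^{-1/12})$ of the supports $S$ of size $K$, a generic $f\in\mathbb L_S$ is identifiable.*

**Theorem 3.2.** *Let $\mathcal V$ be any orthonormal basis of $V$, and let $S$ be any support of size $K\ge N-14$. A standard Gaussian vector $f\in\mathbb L_S$ is identifiable with probability $O(N^{-1/2})$.*

The implied constants are absolute. We may therefore assume in both proofs that $N$ is large.

### 3.2. Proof of Theorem 3.1

The group $\Gamma$ permutes each of the two bases up to sign. We ignore these signs when discussing supports and orbits. An orbit of basis vectors is *free* if it has 48 elements. We first give conditions that can be checked directly on a support.

**Proposition 3.3.** *Suppose that $\Gamma$ permutes the orthonormal basis $\mathcal V$ up to sign. A generic $f\in\mathbb L_S$ is identifiable if one of the following holds:*

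1. *the elements of $S$ lie in distinct free orbits;*
2. *there are at least 29 free orbits $\mathcal O$ for which the set $S\cap\mathcal O$ has trivial stabilizer in $\Gamma$;*
3. *the complement of $S$ has at least 15 elements, and they all lie in distinct free orbits.*

*Proof.* Every $u\in U$ acts orthogonally and preserves the span of each orbit. It satisfies
$$\sum_\gamma u_\gamma^2=1,\qquad\sum_\gamma u_\gamma=\pm1. \tag{3.1}$$
Let $\kappa(u)$ be the number of its non-zero coefficients. Then $\kappa(u)\ge2$ for $u\notin\pm\Gamma$. If $b$ lies in a free orbit, the support of $ub$ consists of the $\kappa(u)$ vectors $\gamma b$ with $u_\gamma\ne0$.

By Corollary 2.2, it suffices to show that for generic $f$, no $uf$ with $u\notin\pm\Gamma$ is $K$-sparse. In case 1 this is immediate, since $uf$ has $\kappa(u)K$ non-zero coefficients whenever $f$ has $K$.

For the other cases, fix a support $S'$ of size $K$ and put
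$$c(u)=K-\dim(u\mathbb L_S\cap\mathbb L_{S'}).$$
This is the codimension in $\mathbb L_S$ of $\{f:uf\in\mathbb L_{S'}\}$. By (3.1), the semi-algebraic set $U_\kappa=\{u:\kappa(u)=\kappa\}$ has dimension at most $\min(14,\kappa-2)$ for $\kappa\ge2$. We show that $c(u)$ exceeds this bound on $U_\kappa$. It follows that
$$\dim\{(u,f)\in U_\kappa\times\mathbb L_S:uf\in\mathbb L_{S'}\}<K.$$
Projecting to $\mathbb L_S$ and taking the finite union over $\kappa$ and $S'$ then completes the proof.

*Case 2.* Splitting into orbits gives
$$2c(u)=\sum_{\mathcal O}\Big(|S\cap\mathcal O|+|S'\cap\mathcal O|-2\dim\big(u\mathbb L_{S\cap\mathcal O}\cap\mathbb L_{S'\cap\mathcal O}\big)\Big).$$
Each summand is a non-negative integer, and it vanishes only if $u\mathbb L_{S\cap\mathcal O}=\mathbb L_{S'\cap\mathcal O}$. On a free orbit, this equality forces $\gamma(S\cap\mathcal O)=S'\cap\mathcal O$ whenever $u_\gamma\ne0$. As $\kappa(u)\ge2$, the stabilizer of $S\cap\mathcal O$ is then non-trivial. Hence $2c(u)\ge29$, and $c(u)\ge15$.

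*Case 3.* Let $Z$ and $Z'$ be the complements of $S$ and $S'$, of size $z\ge15$. Taking orthogonal complements gives
$$c(u)=z-\dim(u\mathbb L_Z\cap\mathbb L_{Z'}).$$
The intersection splits over orbits. The orbit of $b\in Z$ contributes one dimension if $Z'$ contains the support of $ub$, and none otherwise. Each contribution uses $\kappa$ elements of $Z'$, so
$$c(u)\ge z-\lfloor z/\kappa\rfloor\ge15-\lfloor15/\kappa\rfloor.$$
For $\kappa\ge16$, the right side is 15. For $2\le\kappa\le15$ it exceeds $\kappa-2$, because $\kappa+15/\kappa\le16$. ∎

*Proof of Theorem 3.1.* A basis function lies in a free orbit whenever the center of its cube avoids the nine mirror planes of $\Gamma$. Summing over scales, only $O(q^2)$ basis functions lie in orbits that are not free.

Choose $S$ uniformly at random. Let $M$ be the smaller of $S$ and its complement, and let $m=|M|\le N/2$.

If $m\le N^{1/4}$, the elements of $M$ lie in distinct free orbits except with probability $O(m/q+m^2/N)=O(N^{-1/12})$. Then condition 1 or condition 3 applies.

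Otherwise, let $Y$ count the free orbits that meet $M$ in exactly one element. A given free orbit does so with probability
$$\frac{48m}N\prod_{i=1}^{47}\frac{N-m-i+1}{N-i}\ge3^{-47}\,\frac{48m}N.$$
Hence $\mathbb EY\ge cm$ for an absolute constant $c>0$. Exchanging one element of $M$ changes $Y$ by at most two. Exposing the elements of $M$ one at a time, Azuma's inequality gives $\mathbb P(Y<29)\le e^{-c'm}$ for an absolute $c'>0$. An orbit counted by $Y$ meets $S$ in 1 or 47 elements, and such a set has trivial stabilizer. So condition 2 applies when $Y\ge29$. ∎

### 3.3. Proof of Theorem 3.2

A dimension count handles $K>N-14$. At $K=N-14$ the signal may be locally unique, and we find a second solution by a degree argument.

*Step 1: almost surely, $f$ has trivial stabilizer in $U$.* For large $N$, there are at least 15 free orbits of voxels, so $R_\rho\ge15d_\rho$ for every $\rho$. If $uf=f$ with $u\ne1$, then some $A_\rho$ has rank less than $d_\rho$. This condition has codimension $R_\rho-d_\rho+1\ge15$ in $V$. It therefore defines a null set in $\mathbb L_S$.

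It now suffices to find $u\in U\setminus\pm\Gamma$ for which $uf$ is $K$-sparse.

*Step 2: with probability $1-O(N^{-1/2})$,*
$$\text{for every }\delta\in\pm\Gamma\setminus\{1\}\text{ there is }b\in S\text{ with }f_b\,(\delta f)_b<0. \tag{3.2}$$
Fix $\delta$, and put
$$X(f)=\sum_{b\in\mathcal V}|f_b\,(\delta f)_b|-\langle f,\delta f\rangle.$$
We need $X(f)>0$. Realize $f$ as the projection onto $\mathbb L_S$ of a standard Gaussian vector $\tilde f\in V$.

Both $\tilde f_b$ and $(\delta\tilde f)_b$ are standard normal. By Jensen's inequality,
$$\mathbb E|\tilde f_b\,(\delta\tilde f)_b|\ge\exp\big(2\,\mathbb E\log|\tilde f_b|\big)=:c_0>0.$$
A non-identity element of $\Gamma$ fixes at most $q^2$ voxels, and elements of $-\Gamma$ have non-positive trace on $V$. Thus $\mathbb EX(\tilde f)\ge c_0N-q^2$.

For all $f_1,f_2\in V$,
$$|X(f_1)-X(f_2)|\le2(\|f_1\|+\|f_2\|)\,\|f_1-f_2\|.$$
The Gaussian Poincaré inequality then gives $\operatorname{Var}X(\tilde f)\le16N$, and Cauchy–Schwarz gives $\mathbb E|X(f)-X(\tilde f)|\le4\sqrt{14N}$. Chebyshev's and Markov's inequalities, with a union bound over $\delta$, prove (3.2).

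*Step 3: constructing $u$.* Let $Z=\mathcal V\setminus S$, and let $\varphi:U\to\mathbb L_Z$ send $u$ to the projection of $uf$. Consider also the map
$$\Theta:U\times\mathbb L_S\to V,\qquad\Theta(u,f')=uf'.$$
By equivariance, the rank of $\Theta$ does not depend on $u$. At $(1,f)$ it equals $K+\operatorname{rank}d\varphi_1$. Almost surely, this is the maximal rank of $\Theta$, and $f_b\ne0$ for all $b\in S$.

Suppose that this rank is less than $K+14$. By the constant rank theorem, there are points $(u,f')\ne(1,f)$ arbitrarily near $(1,f)$ with $uf'=f$. Such a $u$ is near $1$ and different from it. Hence $u^{-1}\notin\pm\Gamma$, and $u^{-1}f\in\mathbb L_S$, as required.

Otherwise $|Z|=14$, and $1$ is a non-degenerate zero of $\varphi$. Let
$$\Omega=\{u\in U:f_b\,(uf)_b>0\text{ for all }b\in S\}.$$
This is an open neighborhood of $1$ in the compact 14-dimensional manifold $U$. By (3.2), its closure contains no other element of $\pm\Gamma$. Fix $b_0\in Z$.

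Suppose that $\varphi(u)\in\mathbb Rb_0$ for some $u\in\partial\Omega$. Then $uf$ has 13 zero coefficients in $Z$ and at least one in $S$. It is therefore $K$-sparse, and we are done.

If there is no such $u$, the mod 2 degree of $\varphi|_\Omega$ at the point $tb_0$ is defined for all real $t$ and does not depend on $t$. It is zero for large $t$, because $\varphi$ is bounded. So the non-degenerate zero $1$ cannot be the only zero of $\varphi$ in $\Omega$. Any other zero $u$ satisfies $uf\in\mathbb L_S$ and $u\notin\pm\Gamma$. ∎

### 3.4. An exceptional support

**Example 3.4.** The Haar functions $b_i=8^{-1/2}\operatorname{sgn}(x_i)$ on $[-1,1]^3$, for $i=1,2,3$, span the defining representation of $\Gamma$. The group $U$ acts on their span as all of $O(3)$. Thus the 2-sparse structures
$$\cos\theta\,b_1+\sin\theta\,b_2,\qquad0<\theta<\pi/4,$$
have the same second moment, and their first moments vanish. No two of them are related by a sign and an orthogonal transformation. So no sparsity level $K\ge2$ guarantees recovery on all Haar supports of size at most $K$. The moments remain equal after any bandlimiting or restriction to Fourier shells.

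## 4. Application to cryo-EM

### 4.1. Mathematical model

We record each image in (1.1) by its coefficients in the orthonormal pixel basis of a $2^j\times2^j$ grid on $[-2,2]^2$. Each coefficient carries independent $\mathcal N(0,\sigma^2)$ noise. Moments always refer to the noiseless images.

The $k$-th moment is a linear function of $f^{\otimes k}\in V^{\otimes k}$. The kernels of these linear maps decrease with $j$, and their intersection is the kernel for unpixelated images. Since $V$ is finite-dimensional, there is $j_0(q)$ such that for $j\ge j_0(q)$, pixelation loses no information in the moments of order at most three. We fix such a $j$. A similar stabilization argument is used in [7].

By the Fourier slice theorem, the second moment of unpixelated images gives the $SO(3)$-average of $\hat f(\xi)\hat f(\eta)$ for $\xi,\eta$ in a fixed plane. Any pair of vectors can be rotated into that plane and is fixed by a reflection. Hence this moment is equivalent to (1.2); compare [5, Lemma 4.1].

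### 4.2. The third moment

To match the lower bound, we show that the third moment generically reduces $U$ to $\Gamma$. We use an idea familiar from completeness proofs for the bispectrum [12]: an orthogonal map that preserves triple products must preserve multiplication.

**Proposition 4.1.** *For sufficiently large $q$, the second and third moments of the images determine $f\in V$ up to $\Gamma$, outside a semi-algebraic set of dimension at most $N-15$.*

*Proof.* Let $f^{[a]}(\xi)=\int\langle x,\xi\rangle^af(x)\,dx$, a homogeneous polynomial of degree $a$. The map $f\mapsto f^{[a]}$ commutes with $U$. Integrating $T(g\cdot f)$ against $x_1^a$ evaluates $f^{[a]}$ at the first row of $g$. The third moment therefore determines all the integrals $\int_{S^2}f^{[a]}f^{[b]}f^{[c]}$.

Fix $u\in U\setminus\Gamma$, and define a trilinear form on polynomials by
$$\tau_u(p_1,p_2,p_3)=\int_{S^2}\big((up_1)(up_2)(up_3)-p_1p_2p_3\big).$$
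By (3.1), some coefficient $u_\gamma$ is neither $0$ nor $1$. Choose $\xi_0\in S^2$ with trivial stabilizer in $\Gamma$. Choose $p$ of degree at most 47 that equals $1$ at $\gamma^{-1}\xi_0$ and vanishes on the rest of the orbit of $\xi_0$. Then $\Delta=(up)^2-u(p^2)$ takes the value $u_\gamma^2-u_\gamma\ne0$ at $\xi_0$. Since $u$ is orthogonal on $L^2(S^2)$,
$$\tau_u(p,p,u^{-1}\Delta)=\int_{S^2}\Delta^2>0.$$
So $\tau_u$ is non-zero on homogeneous polynomials of some degrees $a,b,c\le94$. Multiplying by powers of $|\xi|^2$ shows that it is non-zero in each of the degree triples
$$(a+300t,\ b+300t+100,\ c+300t+200),\qquad0\le t\le28.$$
These 87 degrees are distinct and less than 8700.

For $q\ge8700$, the map $f\mapsto(f^{[a]})_{a<8700}$ on $V$ is onto. Indeed, a univariate polynomial of degree less than $q$ that integrates to zero on $q$ disjoint intervals is zero. By taking tensor products, no non-zero polynomial of degree less than $q$ is orthogonal to $V$.

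Thus equality of the third moments of $f$ and $uf$ imposes 29 non-trivial equations on disjoint sets of independent linear coordinates of $f$. Their solution set has dimension at most $N-29$. The union over $u\in U\setminus\Gamma$ is semi-algebraic, of dimension at most $N-29+14$. Corollary 2.2 completes the proof. ∎

### 4.3. Sample complexity

Fix $q$, the basis and $K$, and let $\sigma\to\infty$. We say that the sample complexity at a $K$-sparse $f$ is $\omega(\sigma^{2k})$ if both of the following hold:

- An estimator that is not given the support converges in probability to $f$, up to $\pm\Gamma$, whenever $n/\sigma^{2k}\to\infty$.
- There is a $K$-sparse $f'\notin\pm\Gamma f$ that no test distinguishes from $f$ with error tending to zero when $n=O(\sigma^{2k})$.

**Theorem 4.2.** *Let $q$ be sufficiently large and let $j\ge j_0(q)$.*

1. *In the Haar or voxel basis, let $2\le K\le N-15$. For all but a fraction $O(N^{-1/12})$ of the supports $S$ of size $K$, the sample complexity at a generic $f\in\mathbb L_S$ is $\omega(\sigma^4)$.*
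2. *In any orthonormal basis of $V$, let $|S|=K\ge N-14$. The sample complexity at a standard Gaussian $f\in\mathbb L_S$ is $\omega(\sigma^6)$ with probability $1-O(N^{-1/2})$.*

*Proof.* Debiased empirical moments of order at most $k$ have variance $O(\sigma^{2k}/n)$. We fit the second moment in part 1, and the second and third moments in part 2, by least squares over the closed set of $K$-sparse vectors. The moment map is continuous. It is also proper, because the trace of the second moment is a positive definite quadratic form on $V$. The estimator is therefore consistent wherever these moments identify $f$. Theorem 3.1 and Proposition 4.1 give the two upper bounds.

For the lower bounds we use the following fact ([3]; see also [1, Proposition 2.5]). If the images of two fixed signals have equal moments of all orders less than $k$, then the Kullback–Leibler divergence between their noisy observations is $O(\sigma^{-2k})$. For $n=O(\sigma^{2k})$ the total divergence stays bounded, so no test has vanishing error.

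In part 2, Theorem 3.2 supplies a $K$-sparse $uf\notin\pm\Gamma f$. Replacing $u$ by $-u$ if necessary, we may assume that $\sum_\gamma u_\gamma=1$. Then $f$ and $uf$ have the same first and second moments.

In part 1, we may assume that $S$ satisfies a condition of Proposition 3.3. Then $S$ contains two elements $b,b'$ lying in free orbits. Assume that the $K$ coefficients of $f$ have distinct non-zero absolute values. Take $\gamma\ne1$ in $\Gamma$, and set
$$f'=f+f_b\,(\gamma b-b).$$
This vector is $K$-sparse and has the same first moment as $f$. If $\gamma b$ belongs to $S$ up to sign, then $f'$ has fewer non-zero coefficients than $f$, so $f'\notin\pm\Gamma f$. Otherwise $f'_{b'}=f_{b'}$. An equality $f'=\pm\delta f$ with $\delta\in\Gamma$ would then force $\delta b'=\pm b'$, and hence $\delta=1$. This is impossible, since $f$ and $f'$ have different supports. ∎

## 5. Discussion and future work

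For voxel structures on a centered grid, all ambiguities of the second moment come from the group algebra of the cube. The dimension of its orthogonal group fixes the sparsity threshold for typical Haar supports, and no orthonormal basis of the voxel space has a higher one. Three questions remain.

**Stability.** Our proofs use the exact spline structure and give no useful condition number. Example 2.9 shows that exact identifiability is sensitive to the position of the grid. It would be valuable to know how much sparsity is needed for recovery whose sample size is also polynomial in $N$.

**The bandlimit.** We prove that a bandlimit of order $N^4$ suffices. We do not know whether Corollary 2.2 persists for $V$ when the bandlimit and the number of shells are of order $N^{1/3}$.

**Other wavelets.** Corollary 2.2 applies to finite expansions in compactly supported tensor-product spline wavelets, with splines as defined in Section 2.1. Higher-order Daubechies wavelets on $\mathbb R^3$ are not splines. The factorization behind (2.2) still applies to them, so the main missing ingredient is an analogue of Proposition 2.5.

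## Appendix A. Iterated integrals

We prove Lemma 2.3, following the standard argument of [8, 9].

*Absence of primitives.* We first show that a non-zero finite sum $\sum_{\lambda>0}c_\lambda e_\lambda$ with real coefficients has no primitive in $\mathbb F$. This is a case of Liouville's theorem on integration.

If it had one, then $a(s)=\int_s^\infty\sum_\lambda c_\lambda e_\lambda(t)\,dt$ would belong to $\mathbb F$. As $s\to+\infty$, every non-zero element of $\mathbb F$ has the form $e^{-\mu s^2}\big(R(s)+O(e^{-\epsilon s^2})\big)$, with $R$ a non-zero rational function and $\epsilon>0$. Let $\lambda$ be the least index with $c_\lambda\ne0$. Integration by parts gives the asymptotic expansion
$$e^{\lambda s^2}a(s)\sim c_\lambda\sum_{j\ge0}\frac{(-1)^j(2j-1)!!}{(2\lambda)^{j+1}s^{2j+1}}.$$
Thus $\mu=\lambda$, and this divergent series is the Laurent series of $R$ at infinity, a contradiction.

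*Linear independence.* Suppose that $\sum_wa_wI_w=0$ is a non-trivial relation over $\mathbb F$. Choose it with the greatest word length $r$ as small as possible, and then with as few words of length $r$ as possible. We have $r\ge1$, and we may assume that $a_{\lambda_0w_0}=1$ for some word $\lambda_0w_0$ of length $r$. Differentiation gives
$$\sum_w\Big(a_w'+\sum_\lambda a_{\lambda w}e_\lambda\Big)I_w=0.$$
This relation has fewer words of length $r$, so all its coefficients vanish. In particular, the $a_w$ of length $r$ are real constants. The coefficient of $I_{w_0}$ then shows that the non-zero sum $\sum_\lambda a_{\lambda w_0}e_\lambda$ has the primitive $-a_{w_0}\in\mathbb F$. This contradicts the previous paragraph.

*Products and derivations.* For $s>0$,
$$I_{\lambda_1\cdots\lambda_r}(s)=\int_{s>t_1>\dots>t_r>0}\prod_ie_{\lambda_i}(t_i)\,dt.$$
Splitting a product of two simplices according to the order of the variables shows that $I_wI_{w'}$ is the sum of $I_{w''}$ over all shuffles $w''$ of $w$ and $w'$, counted with multiplicity. Hence $\mathcal I$ is an algebra graded by length. The last letter of a shuffle is taken either from $w$ or from $w'$, which gives
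$$D_\mu(I_wI_{w'})=(D_\mu I_w)I_{w'}+I_w(D_\mu I_{w'}).\qquad∎$$

## References

[1] A. Balanov, T. Bendory and D. Edidin, *Sample complexity of weak-signal latent-variable models*, arXiv:2610.24770.

[2] A. Balanov, T. Bendory, D. Edidin, J. Katz, S. Kreymer and N. Sharon, *Provable method of moments for cryo-EM*, arXiv:2610.17892.

[3] A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry and A. S. Wein, *Estimation under group actions: recovering orbits from invariants*, Appl. Comput. Harmon. Anal. 66 (2023).

[4] T. Bendory, N. Dym, D. Edidin and A. Suresh, *A transversality theorem for semi-algebraic sets with application to signal recovery from the second moment and cryo-EM*, arXiv:2405.04354.

[5] T. Bendory and D. Edidin, *The sample complexity of sparse multi-reference alignment and single-particle cryo-electron microscopy*, arXiv:2210.15727.

[6] T. Bendory, D. Edidin and O. Mickelin, *The beltway problem over orthogonal groups*, arXiv:2402.03787.

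[7] T. Bendory, Y. Khoo, J. Kileel, O. Mickelin and A. Singer, *Autocorrelation analysis for cryo-EM with sparsity constraints: improved sample complexity and projection-based algorithms*, arXiv:2209.10531.

[8] K.-T. Chen, *Iterated path integrals*, Bull. Amer. Math. Soc. 83 (1977).

[9] M. Deneufchâtel, G. H. E. Duchamp, V. Hoang Ngoc Minh and A. I. Solomon, *Independence of hyperlogarithms over function fields via algebraic combinatorics*, in Algebraic Informatics, Springer, 2011.

[10] D. Edidin and A. Suresh, *Euclidean distance geometry and the orthogonal beltway problem*, arXiv:2604.26030.

[11] S. Huang, M. Zehni, I. Dokmanić and Z. Zhao, *Orthogonal matrix retrieval with spatial consensus for 3D unknown-view tomography*, arXiv:2207.02985.

[12] R. Kakarala, *The bispectrum as a source of phase-sensitive invariants for Fourier descriptors: a group-theoretic approach*, J. Math. Imaging Vision 44 (2012).

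[13] Z. Kam, *The reconstruction of structure from electron micrographs of randomly oriented particles*, J. Theoret. Biol. 82 (1980).

[14] H. Ruben, *Probability content of regions under spherical normal distributions, I*, Ann. Math. Statist. 31 (1960).
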